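# Tight Regret Lower Bounds for Information-Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) has prior-free Bayesian regret bounds in finite-horizon Markov decision processes (MDPs) [Hao and Lattimore, 2022], but they exceed the minimax rate by polynomial factors. We show that the algorithms themselves incur this loss. With $S$ states, $A$ actions, horizon $H$ and $L$ episodes, `vanilla-IDS` and every tuning of `regularized-IDS` have worst-case regret $\Omega(\sqrt{S^3A^2H^4L})$, which matches the known upper bound up to logarithms. For `surrogate-IDS`, we construct one prior on which every learning target that determines a near-optimal policy leads to regret $\Omega(\sqrt{S^2AH^4L})$, and we give a target that attains this rate up to logarithms. As a consequence, the conjecture that `surrogate-IDS` is minimax optimal is false, whichever partition is used. We also show that $dH^2\sqrt L$ is the tight rate of `surrogate-IDS` in linear MDPs.

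## 1 Introduction

Information-directed sampling [Russo and Van Roy, 2018] selects a policy by weighing its regret against the information it provides about a *learning target*. Hao and Lattimore [2022] gave the first prior-free analysis of this principle in MDPs. They obtained $\tilde O(\sqrt{S^3A^2H^4L})$ when the target is the whole environment. When it is a compressed surrogate environment, they obtained $\tilde O(\sqrt{S^2A^2H^4L})$ for tabular MDPs and $\tilde O(dH^2\sqrt L)$ for linear MDPs. They conjectured (Section 4.2) that `surrogate-IDS` attains the tabular minimax rate $\sqrt{SAH^3L}$, up to a lower-order term.

The conjecture is plausible because IDS never has a larger information ratio than Thompson sampling (TS), and TS is now known to be minimax optimal under every prior [Goo and Hong, 2026].

In this work, we disprove the conjecture and determine the worst-case regret of these algorithms. The table omits logarithms and assumes that $L$ is large and $H\gtrsim\log S$. It uses the distortion tolerance $\varepsilon=1/L$, as Hao and Lattimore do.

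| Model | Learning target | Worst-case regret | Ratio to minimax | Lower bound | Upper bound |
|---|---|---|---|---|---|
| Tabular | whole environment | $\sqrt{S^3A^2H^4L}$ | $\sqrt{S^2AH}$ | Theorem 3.2 | Hao and Lattimore |
| Tabular | action-value partition | $\sqrt{S^2A^2H^4L}$ | $\sqrt{SAH}$ | Theorem 4.2 | Theorem 4.8 |
| Tabular | best partition | $\sqrt{S^2AH^4L}$ | $\sqrt{SH}$ | Theorem 4.4 | Theorem 4.8 |
| Linear | best partition | $dH^2\sqrt L$ | $\sqrt H$ | Corollary 4.9 | Theorem 4.8 |

The third row is our main result. Its lower bound allows the target to be randomized, tailored to the prior, and redesigned in every episode. It covers every tolerance $\varepsilon$ whose price $L\varepsilon$ is at most the minimax rate. With a larger tolerance, `surrogate-IDS` still loses a factor $(SH)^{1/4}$ (Corollary 4.5).

All the lower bounds share one mechanism. One branch of the MDP may hide an arm with advantage $\delta$ among order $SAH$ arms. Searching for it yields order $\delta^2/(SAH)$ nats per episode. A second branch is a decoy, which has a better mean return and releases $D$ nats about the target over $L$ episodes. IDS stays in the decoy when $\delta^2/(SAH)\lesssim D/L$, and so it suffers regret $LH\delta\asymp\sqrt{SAH^3DL}$. The main step is to show that every target that determines a near-optimal policy can be forced to have $D\gtrsim SH$.

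**Related work.** The concern that an agent may seek irrelevant information is old, and it motivates the use of learning targets [Russo and Van Roy, 2018, Lu et al., 2021]. Rate-distortion targets were developed by Dong and Van Roy [2018], Russo and Van Roy [2022] and Arumugam and Van Roy [2021, 2022]. In our main construction the distracting information is needed for near-optimal behavior, so compression cannot remove it.

Several works show that information-ratio *analyses* can be loose [Devraj et al., 2021, Lattimore and Hao, 2021, Goo and Hong, 2026, Appendix C]. Those results do not bound the regret of IDS from below. Hao et al. [2022] prove regret lower bounds for conditional IDS in contextual bandits, a variant that ignores the context distribution. Xu [2026] uses many low-value actions to distract GP-UCB. Our search branch adapts the waiting state and tree of Domingues et al. [2021].

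On the side of upper bounds, Moradipari et al. [2023] found errors in the original surrogate construction and in the covering argument for linear MDPs. Their own bounds concern TS, use partitions that keep the layers independent, and contain a prior-dependent additive term. We therefore prove the surrogate upper bounds that we need. The idea of grouping environments by optimal value functions appears in Hao and Lattimore [2022], Arumugam and Van Roy [2022] and Liu et al. [2025]. The last of these bounds a decision-estimation coefficient that is closely related to our Lemma 4.7.

## 2 Preliminary

**Finite-horizon MDPs.** We use the model of Hao and Lattimore [2022]. The state space $\mathcal S$ and action space $\mathcal A$ are finite. The initial state $s_1$ and the rewards $r_h(s,a)\in[0,1]$ are known. The environment $\mathcal E=(P_1,\dots,P_H)$ is drawn from a known prior under which the layers are independent. Policies may be randomized and may depend on the history within the episode.

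We write $V^{\mathcal E}_\pi$ for the expected return of $\pi$. The optimal value functions of $\mathcal E$ are $V_h^*$ and $Q_h^*$, and $\pi^*_{\mathcal E}$ is the greedy policy with ties broken in a fixed order.

In a *linear MDP*, $P_h(\cdot|s,a)=\langle\phi(s,a),\psi_h(\cdot)\rangle$ for a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. A tabular MDP is linear with one-hot features and $d=SA$.

**Regret and information.** Let $\mathcal H_{\ell,h}$ be the states and actions of episode $\ell$ up to layer $h$, and let $\mathcal D_\ell$ be the data before that episode. The subscript in $\mathbb P_\ell,\mathbb E_\ell$ denotes conditioning on $\mathcal D_\ell$. An algorithm chooses a policy $\pi^\ell$ as a function of $\mathcal D_\ell$. Define
$$
\Delta_\ell(\pi)=\mathbb E_\ell\big[V^{\mathcal E}_{\pi^*_{\mathcal E}}-V^{\mathcal E}_\pi\big]\ge0,\qquad \mathfrak{BR}_L=\mathbb E\sum_{\ell=1}^L\Delta_\ell(\pi^\ell).
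$$
A *learning target* $\chi_\ell$ is an unobserved random variable that is independent of the next trajectory given $(\mathcal E,\mathcal D_\ell)$. We write $\mathbb I_\ell^\pi(\chi_\ell)$ for the mutual information under $\mathbb P_\ell$ between $\chi_\ell$ and $\mathcal H_{\ell,H}$ when $\pi$ is played. Both $\Delta_\ell$ and $\mathbb I_\ell$ are linear under mixtures of policies (Lemma C.1).

**Algorithms.** `Vanilla-IDS` minimizes $\Delta_\ell(\pi)^2/\mathbb I_\ell^\pi(\mathcal E)$, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. `Regularized-IDS` minimizes $\Delta_\ell(\pi)-\lambda\mathbb I_\ell^\pi(\mathcal E)$.

An *$\varepsilon$-partition* is a finite measurable partition of the environments such that
$$
V^{\mathcal E}_{\pi^*_{\mathcal E}}-V^{\mathcal E'}_{\pi^*_{\mathcal E}}\le\varepsilon\quad\text{whenever }\mathcal E,\mathcal E'\text{ share a cell.}\tag{1}
$$
Let $\zeta$ be the index of the cell containing $\mathcal E$. `Surrogate-IDS` plays
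$$
\pi^\ell\in\arg\min_\pi\frac{(\Delta_\ell(\pi)-\varepsilon)^2}{\mathbb I_\ell^\pi(\zeta)}.\tag{2}
$$
The original definition uses a surrogate environment in place of $\zeta$. That environment lies in cell $\zeta$ and is independent of $\mathcal E$ given $(\zeta,\mathcal D_\ell)$. By data processing in both directions, the two denominators are equal.

Our lower-bound theorems use only one property of these rules.

**Definition 2.1.** A policy $\pi'$ *dominates* $\pi$ in episode $\ell$ if $\Delta_\ell(\pi')<\Delta_\ell(\pi)$ and $\mathbb I_\ell^{\pi'}(\chi_\ell)>\mathbb I_\ell^\pi(\chi_\ell)$. An algorithm is *directed at $(\chi_\ell)$ with tolerance $\varepsilon$* if $\pi^\ell$ is undominated whenever $\min_\pi\Delta_\ell(\pi)>\varepsilon$.

`Surrogate-IDS` is directed at $\zeta$ with tolerance $\varepsilon$. `Vanilla-IDS` is directed at $\mathcal E$ with tolerance $0$. So is `regularized-IDS`, even if $\lambda\ge0$ is chosen afresh in each episode from the prior and the data.

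**Notations.** The letters $c,C$ denote positive universal constants. In the tabular lower bounds we assume
$$
S\ge9,\qquad A\ge2,\qquad H\ge2\log_2S+4,\qquad SH\ge C.
$$
The priors in those bounds depend only on $(S,A,H,L)$, and they make all rows $P_h(\cdot|s,a)$ independent.

## 3 The cost of learning the whole environment

### 3.1 A two-branch MDP

Let $n=2^k$ be the largest power of two with $3n+3\le S$, and set
$$
m=\lfloor H/4\rfloor,\qquad M=mn,\qquad N=mnA.
$$
Then $n\ge\max\{2,S/9\}$ and $m\ge H/8$. We use the following states:

- the initial state $s_1$ and a waiting state;
- a complete binary tree with $n$ leaves;
- $n$ decoy states;
- two absorbing states $s_+$ and $s_-$.

Every transition not described below leads to $s_-$. The reward is $1$ at $s_+$ in the last $m$ layers and $0$ otherwise. In all our constructions, a trajectory that reaches $s_+$ does so by layer $H-m+1$. The value of a policy is therefore $m$ times its *success probability*, the probability of reaching $s_+$.

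At $s_1$, action $1$ leads to the waiting state and every other action leads to a uniformly random decoy state. A *search policy* starts with action $1$ almost surely, and a *decoy policy* never does. Every policy is a mixture of one of each.

**Search branch.** At the waiting state in layers $2,\dots,m+1$, action $1$ leads to the root and the other actions keep waiting. Inside the tree, action $1$ goes left and the others go right. The agent can thus select any leaf, any layer in $\{k+3,\dots,k+m+2\}$ at which to reach it, and any action there. We call these $N$ choices *arms*.

Fix $\delta\in(0,1/8]$. Arm $j$ leads to $s_+$ with probability
$$
\tfrac12-\delta+3\delta B_j,\qquad B_j\overset{\text{iid}}{\sim}\mathrm{Ber}\big(\tfrac1{2N}\big),
$$
and to $s_-$ otherwise.

**Decoy branch.** This branch varies between the theorems. Its parameters are always independent of $B=(B_j)$. In every environment, every decoy policy has success probability in $[1/2,1/2+\delta]$.

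**Lemma 3.1.** Consider an algorithm directed at $(\chi_\ell)$ with tolerance $\varepsilon<m\delta/3$. Suppose it has not entered the search branch before episode $\ell$. Then $\Delta_\ell(\pi)\ge m\delta/3$ for every $\pi$. If in addition some decoy policy $\nu$ satisfies
$$
\mathbb I_\ell^\nu(\chi_\ell)>24\delta^2/N,\tag{3}
$$
then $\pi^\ell$ is a decoy policy.

The proof is in Appendix A.1. It remains to design decoys that satisfy (3) for a long time with a large $\delta$.

### 3.2 Vanilla and regularized IDS

**Theorem 3.2 (Lower bound for the whole environment).** For every $L\ge1$ there is a prior under which every algorithm directed at $\mathcal E$ with tolerance $0$ satisfies
$$
\mathfrak{BR}_L\ge c\min\Big\{HL,\ \sqrt{S^3A^2H^4L}\Big\}.
$$

The proof is in Appendix A.2. The decoy has $N$ unknown transition rows with uniform Dirichlet priors on $n$ outcomes. These contain order $S^2AH$ parameters, none of which affects any value.

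Hao and Lattimore [2022, Section 3] bound the information ratio by $O(SAH^3)$ and the total information by $\tilde O(S^2AH)$. Theorem 3.2 shows that both estimates, and the regret bound obtained from their product, are tight up to logarithms on a single prior. It also shows that regret can grow linearly for $S^3A^2H^2$ episodes.

## 4 The cost of learning a surrogate environment

A surrogate environment can discard all the parameters of the previous decoy. We now use a decoy whose parameters affect the optimal policy.

### 4.1 A decoy that affects values

For $i\in[m]$ and a decoy state $s$, call $x=(i,s)$ a *context*. At $s$ in layer $i+1$, each action $a$ has the following effect.

- With probability $1/(m-i+1)$ the agent *exits*. It then moves to $s_+$ with probability $1/2+\eta\theta_{x,a}$, and to $s_-$ otherwise.
- With the remaining probability it moves to a uniformly random decoy state.

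Here $0<\eta\le\delta$, and the $\theta_{x,a}$ are independent $\mathrm{Ber}(p)$ variables. Under any decoy policy, the exit context is uniform on the $M$ contexts. The joint law of the exit context and exit action does not depend on $\mathcal E$.

The likelihood factorizes, so the $\theta_{x,a}$ remain independent under the posterior. Let $q^\ell_{x,a}=\mathbb P_\ell(\theta_{x,a}=1)$. The next lemma shows that these probabilities move slowly.

**Lemma 4.1.** Let $L_0=\lceil N/(30000\eta^2)\rceil$. Under any algorithm, with probability at least $1/2$, every $\ell\le L_0$ satisfies
$$
\sum_{x,a}\Big(\sqrt{q^\ell_{x,a}}-\sqrt p\Big)^2\le\frac{pN}{2500}.\tag{4}
$$

The proof is in Appendix B.1.

### 4.2 Tabular MDPs

We begin with the type of partition used by Hao and Lattimore [2022, Appendix B.3]. An *action-value partition with resolution $\varepsilon$* is one on whose cells each $Q_h^*(s,a)$ varies by at most $\varepsilon$.

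**Theorem 4.2 (Lower bound for action-value partitions).** Let $L\ge(SAH)^2$. There is a prior such that, for every $\varepsilon\le1/\sqrt L$ and every action-value partition with resolution $\varepsilon$, every algorithm directed at $\zeta$ with tolerance $\varepsilon$ satisfies
$$
\mathfrak{BR}_L\ge c\sqrt{S^2A^2H^4L}.
$$

The proof is in Appendix B.2. It uses the fact that $\zeta$ determines $\theta$. A general partition need not determine any coordinate of $\theta$, so we work with a weaker property.

**Definition 4.3.** A target $\chi_\ell$ is *$\varepsilon$-sufficient* if there is a policy $\hat\pi$, measurable with respect to $(\chi_\ell,\mathcal D_\ell)$, such that $\mathbb E_\ell[V^{\mathcal E}_{\pi^*_{\mathcal E}}-V^{\mathcal E}_{\hat\pi}]\le\varepsilon$ almost surely.

The index of every $\varepsilon$-partition is $2\varepsilon$-sufficient. To see this, let $\hat\pi=\pi^*_{\mathcal E'}$ for a fixed representative $\mathcal E'$ of the cell. Two applications of (1) give
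$$
V^{\mathcal E}_{\pi^*_{\mathcal E}}\le V^{\mathcal E'}_{\pi^*_{\mathcal E}}+\varepsilon\le V^{\mathcal E'}_{\hat\pi}+\varepsilon\le V^{\mathcal E}_{\hat\pi}+2\varepsilon.
$$
The optimal policy itself is a $0$-sufficient target.

**Theorem 4.4 (Lower bound for every sufficient target).** Let $L\ge512S^2AH^2$. There is a prior such that, for every $\varepsilon\le\sqrt{SAH^3/L}$ and every sequence $(\chi_\ell)$ of $2\varepsilon$-sufficient targets, every algorithm directed at $(\chi_\ell)$ with tolerance $\varepsilon$ satisfies
$$
\mathfrak{BR}_L\ge c\sqrt{S^2AH^4L}.
$$
In particular, this holds for `surrogate-IDS` with any $\varepsilon$-partition.

We outline the argument here. The full proof is in Appendix B.3.

*Proof sketch.* Take $p=1/A$ and $\eta\asymp\sqrt{SAH/L}$.

- *Step one.* With constant probability, the good actions in most contexts remain uncertain for order $L$ episodes, by Lemma 4.1.
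- *Step two.* While the search branch is unvisited, it contains no good arm with posterior probability at least $1/2$. In that case the optimal policy uses the decoy. A sufficient target must therefore predict good decoy actions better than the posterior alone does.
- *Step three.* Playing actions from the distribution of these predictions yields order $\eta^2/A$ nats about the target. So (3) holds with $\delta\asymp\eta\sqrt{SH}$, and each episode costs order $H\delta$. ∎

A larger tolerance may let the target ignore the decoy, but then rule (2) pays $\varepsilon$ in every episode.

**Corollary 4.5 (The conjecture is false).** Let $L\ge C(SH)^{5/2}A$. There is a prior such that, for every $\varepsilon\in(0,H/16]$ and every $\varepsilon$-partition, `surrogate-IDS` satisfies
$$
\mathfrak{BR}_L\ge c\,(SH)^{1/4}\sqrt{SAH^3L}.
$$

The proof is in Appendix B.4. Taking $L$ to be a large power of $SAH$ rules out every prior-free bound of the form
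$$
\tilde O(\sqrt{SAH^3L})+\mathrm{poly}(S,A,H)\,L^{1/2-\kappa},\qquad\kappa>0.
$$
For $\varepsilon>H/16$, the distortion price $L\varepsilon$ is already of the trivial order $HL$.

### 4.3 Matching upper bounds

Conditioning on a value function generally makes the layers dependent. The following structure keeps enough independence for the analysis.

**Definition 4.6.** A partition is *backward with accuracy $\alpha$* if its index has the form $\zeta=(\zeta_1,\dots,\zeta_H)$, where $\zeta_h$ is a function of $(P_h,\dots,P_H)$ and determines maps $f_h:\mathcal S\to[0,H]$ and $\sigma_h:\mathcal S\to\mathcal A$ with
$$
V_h^*(s)-\alpha\le f_h(s)\le Q_h^*(s,\sigma_h(s))\quad\text{for all }s.\tag{5}
$$

**Lemma 4.7.** Consider a linear MDP of dimension $d$ and a backward partition with accuracy $\alpha$. In every episode there is a policy $\mu$ with
$$
\Delta_\ell(\mu)\le H\alpha+\sqrt{\tfrac12dH^3\,\mathbb I_\ell^\mu(\zeta)}.
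$$

**Theorem 4.8 (Upper bounds).** For every $\varepsilon>0$ there are $\varepsilon$-partitions, not depending on the prior, with which `surrogate-IDS` has the following guarantees.

(a) In tabular MDPs,
$$
\mathfrak{BR}_L\le\sqrt{\tfrac12S^2AH^4L\log(A+AH^2/\varepsilon)}+L\varepsilon.
$$

(b) In linear MDPs, with an action-value partition of resolution $\varepsilon$,
$$
\mathfrak{BR}_L\le\sqrt{\tfrac12d^2H^4L\log(1+12H^2/\varepsilon)}+L\varepsilon.
$$

The proofs are in Appendices B.5 and B.6. Part (a) records only optimal actions and rounded optimal state values. It improves the bound of Hao and Lattimore by $\sqrt A$, and it matches Theorem 4.4 throughout $1/L\le\varepsilon\le\sqrt{SAH^3/L}$. Part (b) with $d=SA$ matches Theorem 4.2.

### 4.4 Linear MDPs

Applying Theorem 4.4 with $A=2$, $S=\lfloor d/2\rfloor$ and one-hot features gives the following.

**Corollary 4.9.** Let $d\ge18$, $H\ge2\log_2d+4$, $dH\ge C$ and $L\ge Cd^2H^2$. There is a prior on linear MDPs of dimension $d$ such that, for every $\varepsilon\le\sqrt{(d-1)H^3/L}$ and every $\varepsilon$-partition, `surrogate-IDS` satisfies $\mathfrak{BR}_L\ge c\,dH^2\sqrt L$.

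The minimax rate for large $L$ is $\tilde\Theta(d\sqrt{H^3L})$ [Zhou et al., 2021, He et al., 2023], so the extra factor $\sqrt H$ is real. Without a surrogate, there is no sublinear bound that is independent of the number of states.

**Proposition 4.10.** For every $H\ge6$ and $L\ge1$ there is a prior on linear MDPs with $d=15$ under which every algorithm directed at $\mathcal E$ with tolerance $0$ satisfies $\mathfrak{BR}_L\ge cHL$.

The proof is in Appendix B.7.

### 4.5 Comparison with TS

Goo and Hong [2026, Theorem 3.1] prove that TS has Bayesian regret $\tilde O(\sqrt{SAH^3L}+S^2AH^2)$ under every prior on tabular MDPs. On our priors, for $L$ a large enough polynomial in $SAH$, IDS is therefore worse than TS by the tabular ratios listed in Section 1, up to logarithms. Minimizing the information ratio in every episode can thus increase regret by a polynomial factor.

## 5 Conclusion

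We determined, up to logarithms, the worst-case Bayesian regret of IDS for the whole environment, for action-value partitions and for the best partition. In tabular MDPs, a target that determines a policy of minimax accuracy forces a loss of $\sqrt{SH}$ against the minimax rate.

We do not know whether the exponent $1/4$ in Corollary 4.5 is tight when the tolerance is also optimized. Our lower bounds do not cover tolerances that decrease from a large initial value, or targets too coarse to determine a near-optimal policy.

## A Proofs for the whole environment

Pinsker's inequality and the $\chi^2$ bound give, for $v\in[1/4,3/4]$,
$$
2(u-v)^2\le D_{\mathrm{KL}}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le\tfrac{16}3(u-v)^2.\tag{6}
$$

### A.1 Proof of Lemma 3.1

The likelihood of $\mathcal D_\ell$ does not involve $B$. Under $\mathbb P_\ell$, therefore, $B$ has its prior law and is independent of the decoy parameters. In particular,
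$$
\tfrac12\le\mathbb P_\ell(B=0)=\big(1-\tfrac1{2N}\big)^N\le e^{-1/2}<\tfrac23.\tag{7}
$$

**Regret.** If $B\ne0$, the optimal success probability is $1/2+2\delta$. A decoy policy achieves at most $1/2+\delta$, so its regret is at least $m\delta/3$ by (7).

A search policy has posterior mean success probability at most $1/2-\delta+3\delta/(2N)<1/2$. Its regret is thus strictly larger than that of every decoy policy. By linearity, all policies have regret at least $m\delta/3>\varepsilon$.

**Information.** A search policy pulls at most one arm, and its choice does not depend on $\mathcal E$. The outcome of that arm is the only transition that depends on $\mathcal E$. Data processing and (6) give
$$
\mathbb I_\ell^\pi(\chi_\ell)\le\mathbb I_\ell^\pi(\mathcal E)\le\tfrac{16}3\mathrm{Var}(3\delta B_1)\le24\delta^2/N.
$$

Hence a decoy policy $\nu$ satisfying (3) dominates every search policy. If $\pi^\ell$ gave positive weight to its search component, replacing that component by $\nu$ would produce a policy dominating $\pi^\ell$, by Lemma C.1. This contradicts Definition 2.1. ∎

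### A.2 Proof of Theorem 3.2

Define the transitions from decoy states as follows.

- In layers $2,4,\dots,2m$, the rows $P_h(\cdot|s,a)$ are independent and uniform on the simplex over the $n$ decoy states.
- In layers $3,5,\dots,2m-1$, the next state is a uniformly random decoy state.
- In layer $2m+1$, the next state is $s_+$ or $s_-$ with equal probability.

Every decoy policy succeeds with probability $1/2$. Set
$$
L_1=\max\{L,nN^2\},\qquad\delta=\frac N{17}\sqrt{\frac n{L_1}}\le\frac1{17}.
$$
Let $\nu$ enter the decoy and then act uniformly. In each of the $m$ unknown layers, $(s_h,a_h)$ is uniform on $nA$ pairs.

Fix $\ell\le L$, and let $t_{h,s,a}$ count the earlier visits to a row. The posterior of that row is Dirichlet, with all parameters at least $1$ and total $n+t_{h,s,a}$. It is unaffected by transitions in other layers. Since $\sum_{s,a}t_{h,s,a}\le L$, the chain rule, Lemma C.2 and Jensen's inequality give
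$$
\mathbb I_\ell^\nu(\mathcal E)\ge\sum_{h=2,4,\dots,2m}\frac1{nA}\sum_{s,a}\frac n{6(n+t_{h,s,a})}\ge\frac{nN}{6(n^2A+L)}\ge\frac{nN}{12L_1}>\frac{24\delta^2}N.
$$
The last step uses $12\cdot24<17^2$.

By Lemma 3.1 and induction, the algorithm does not enter the search branch in any of the $L$ episodes. Therefore
$$
\mathfrak{BR}_L\ge\frac{Lm\delta}3=\frac m{51}\min\{L,N\sqrt{nL}\}.
$$
Substituting $N=mnA$, $m\ge H/8$ and $n\ge S/9$ completes the proof. ∎

## B Proofs for surrogate environments

### B.1 Proof of Lemma 4.1

Let $\Phi(q)=q-p-p\log(q/p)$. The inequality $\log z\le2(\sqrt z-1)$ gives $\Phi(q)\ge(\sqrt q-\sqrt p)^2$. Put $\Phi_\ell=\sum_{x,a}\Phi(q^\ell_{x,a})$, so that $\Phi_1=0$.

An episode changes only the posterior of its exit pair $(x,a)$, if there is one. Condition on $\mathcal D_\ell$ and on this pair, and let $q,q'$ be its old and new posterior probabilities. The success indicator has law $\mathrm{Ber}(1/2+\eta q)$. By Bayes' rule and (6),
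$$
\mathbb E[q']=q,\qquad\mathbb E\log\frac q{q'}=D_{\mathrm{KL}}\big(\mathrm{Ber}(\tfrac12+\eta q)\,\|\,\mathrm{Ber}(\tfrac12+\eta)\big)\in\big[0,\tfrac{16}3\eta^2\big].
$$
So $(\Phi_\ell)$ is a nonnegative submartingale, and
$$
\mathbb E\Phi_{L_0}\le\tfrac{16}3p\eta^2(L_0-1)\le pN/5625.
$$
Doob's maximal inequality bounds the probability that $\max_{\ell\le L_0}\Phi_\ell>pN/2500$ by $2500/5625<1/2$. ∎

We record two facts for the next two proofs.

**From information to regret.** Suppose $L_0\le L$ and $\varepsilon<m\delta/3$. Suppose also that some decoy policy satisfies (3) whenever (4) holds and the search branch is unvisited. On the event of Lemma 4.1, induction with Lemma 3.1 gives $\Delta_\ell(\pi^\ell)\ge m\delta/3$ for all $\ell\le L_0$. Since $\Delta_\ell$ is always nonnegative,
$$
\mathfrak{BR}_L\ge L_0m\delta/6.\tag{8}
$$

**Information in the decoy.** Let $\nu$ be a decoy policy that plays $a$ in context $x$ with probability $\nu(a|x)$, and define
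$$
e_{x,a}=\mathbb E_\ell[\theta_{x,a}\mid\chi_\ell]-q^\ell_{x,a}.
$$
Keep only the exit pair and the success indicator from the trajectory. The exit pair has law $\nu(a|x)/M$ and is independent of $(\mathcal E,\chi_\ell)$. Data processing and (6) then give
$$
\mathbb I_\ell^\nu(\chi_\ell)\ge\frac{2\eta^2}M\sum_{x,a}\nu(a|x)\,\mathbb E_\ell[e_{x,a}^2].\tag{9}
$$

### B.2 Proof of Theorem 4.2

Take $p=1/2$, $\eta=\sqrt{N/L}$ and $\delta=\eta\sqrt N/8$. Since $N\ge64$ and $L\ge N^2$, we have $8\varepsilon\le\eta\le\delta\le1/8$. In particular $\varepsilon<m\delta/3$. Also $L_0=\lceil L/30000\rceil\le L$.

For a context $x=(i,s)$, the Bellman equation reads
$$
Q^*_{i+1}(s,a)=\frac m{m-i+1}\Big(\frac12+\eta\theta_{x,a}\Big)+\frac{m-i}{m-i+1}\cdot\frac1n\sum_{s'\text{ decoy}}V^*_{i+2}(s').
$$
Within a cell, both $Q^*$ and $V^*$ vary by at most $\varepsilon$. So $\eta\theta_{x,a}$ varies by at most $2\varepsilon<\eta$, which means that $\zeta$ determines $\theta$.

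It follows that $\mathbb E_\ell[e_{x,a}^2]=1/4-(q^\ell_{x,a}-1/2)^2$. Note that $(q-p)^2\le4(\sqrt q-\sqrt p)^2$. Under (4), inequality (9) for the uniform decoy policy gives
$$
\mathbb I_\ell^\nu(\zeta)\ge2\eta^2\Big(\frac14-\frac4{5000}\Big)>\frac38\eta^2=\frac{24\delta^2}N.
$$
By (8), $\mathfrak{BR}_L\ge c\,mN\sqrt L$, which is of order $SAH^2\sqrt L$. ∎

### B.3 Proof of Theorem 4.4

Take
$$
p=\frac1A,\qquad\eta=\frac{256}m\sqrt{\frac{SAH^3}L},\qquad\delta=\frac{\eta\sqrt M}{450}.
$$
The standing assumption gives $M\ge SH/72\ge450^2$, so $\eta\le\delta$. The assumption on $L$ gives $\delta\le\sqrt{8S^2AH^2/L}\le1/8$. Moreover,
$$
\varepsilon\le\frac{m\eta}{256}<\frac{m\delta}3,\qquad\frac N{\eta^2}=\frac{nm^3}{256^2SH^3}\,L.
$$
The second relation implies $cL\le L_0\le L$.

Fix an episode $\ell$ in which (4) holds and the search branch is unvisited. We verify (3), dropping the superscript from $q^\ell$.

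**Step one: good actions are uncertain.** Define
$$
\theta_x^*=\max_a\theta_{x,a},\qquad T=\frac1M\sum_x\Big(\theta_x^*-\max_aq_{x,a}\Big)\in[-1,1].
$$
Each summand has nonnegative posterior mean. Since $pN=M$, inequality (4) and Markov's inequality show that at least half the contexts satisfy
$$
\sum_a\big(\sqrt{q_{x,a}}-A^{-1/2}\big)^2\le\frac1{1250}<0.03^2.
$$
For such a context, the triangle inequality gives $\sum_aq_{x,a}\ge0.97^2$ and $\max_aq_{x,a}\le(2^{-1/2}+0.03)^2$. By posterior independence, $\mathbb E_\ell\theta_x^*=1-\prod_a(1-q_{x,a})$. Hence
$$
\mathbb E_\ell\theta_x^*-\max_aq_{x,a}\ge1-e^{-0.97^2}-(2^{-1/2}+0.03)^2>0.609-0.544>\frac1{16}.
$$
We conclude that $\mathbb E_\ell T\ge1/32$.

**Step two: the target predicts good actions.** Let $\hat\pi$ be the policy from Definition 4.3. Let $\omega$ be its probability of entering the decoy, and let $y_{x,a}/M$ be its probability of exiting at $x$ with action $a$. These numbers depend only on the policy, so they are functions of $\chi_\ell$. They satisfy $y_{x,a}\ge0$ and $\sum_ay_{x,a}=\omega\le1$ for every $x$.

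Put
$$
Z=\mathbf 1\{B=0\},\qquad R=\frac1M\sum_{x,a}y_{x,a}(\theta_x^*-\theta_{x,a})\ge0,\qquad v=\frac12+\frac\eta M\sum_x\theta_x^*.
$$
The probability that $\hat\pi$ enters the decoy and succeeds is $\omega v-\eta R$. There are two cases.

- If $Z=1$, the optimal success probability is $v$, and every arm succeeds with probability at most $v-\delta$.
- If $Z=0$, the optimal success probability is $1/2+2\delta\ge v+\delta$.

In both cases,
$$
V^{\mathcal E}_{\pi^*_{\mathcal E}}-V^{\mathcal E}_{\hat\pi}\ge m\big(\eta R+\delta|\omega-Z|\big).
$$
Since $\chi_\ell$ is $2\varepsilon$-sufficient and $\delta\ge\eta$,
$$
\mathbb E_\ell\big[R+|\omega-Z|\big]\le\frac{2\varepsilon}{m\eta}\le\frac1{128}.\tag{10}
$$
Also, pointwise,
$$
\frac1M\sum_{x,a}y_{x,a}(\theta_{x,a}-q_{x,a})\ge\omega T-R\ge ZT-|\omega-Z|-R.
$$
Under $\mathbb P_\ell$, the variables $Z$ and $T$ are independent, and $\mathbb E_\ell Z\ge1/2$ by (7). Take expectations, condition on $\chi_\ell$ on the left, and use (10). This gives
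$$
\frac1M\sum_{x,a}\mathbb E_\ell[y_{x,a}e_{x,a}]\ge\frac12\cdot\frac1{32}-\frac1{128}=\frac1{128}.\tag{11}
$$

**Step three: prediction implies information.** We use the Cauchy–Schwarz argument of Russo and Van Roy [2016], here to bound information from below. For each $x$, choose a distribution $\nu(\cdot|x)$ with $\nu(a|x)\ge\mathbb E_\ell y_{x,a}$. This is possible because $\sum_ay_{x,a}\le1$. Since $y_{x,a}^2\le y_{x,a}$, inequality (11) implies
$$
\frac1{128}\le\frac1M\sum_{x,a}\sqrt{\nu(a|x)\,\mathbb E_\ell[e_{x,a}^2]}\le\Big(\frac AM\sum_{x,a}\nu(a|x)\,\mathbb E_\ell[e_{x,a}^2]\Big)^{1/2}.
$$
By (9),
$$
\mathbb I_\ell^\nu(\chi_\ell)\ge\frac{\eta^2}{8192A}>\frac{24\eta^2}{450^2A}=\frac{24\delta^2}N.
$$
This is (3). Finally, (8) gives
$$
\mathfrak{BR}_L\ge\frac{L_0m\eta\sqrt M}{2700}\ge cL\sqrt{\frac{SAH^3}L}\sqrt{SH}=c\sqrt{S^2AH^4L}.\qquad∎
$$

### B.4 Proof of Corollary 4.5

Let $L'=\lfloor L/\sqrt{SH}\rfloor\ge512S^2AH^2$, and use the prior of Theorem 4.4 for $L'$ episodes. If $\varepsilon\le\sqrt{SAH^3/L'}$, then
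$$
\mathfrak{BR}_L\ge\mathfrak{BR}_{L'}\ge c\sqrt{S^2AH^4L'},
$$
which has the required order.

Now let $\sqrt{SAH^3/L'}<\varepsilon\le H/16$. We claim that $\Delta_\ell(\pi^\ell)\ge\varepsilon$ in every episode. This is clear if every policy has regret above $\varepsilon$.

Otherwise, some policy has regret at most $\varepsilon$. The search policy that never enters the tree has value $0$, so its regret is at least $m/2\ge\varepsilon$. A mixture of these two has regret exactly $\varepsilon$. The minimum in (2) is then zero, so every minimizer has regret $\varepsilon$. Thus
$$
\mathfrak{BR}_L\ge L\varepsilon\ge(SH)^{1/4}\sqrt{SAH^3L}.\qquad∎
$$

### B.5 Proof of Lemma 4.7

The likelihood factorizes over layers, so the layers are independent under $\mathbb P_\ell$. As in Hao and Lattimore [2022], let $\bar{\mathcal E}$ be the mean MDP, with kernels $\bar P_h=\mathbb E_\ell P_h$. For any policy whose randomization is independent of $\mathcal E$, independence of the layers has two consequences.

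- The trajectory has the same law under $\mathbb P_\ell$ as in $\bar{\mathcal E}$.
- The history $\mathcal H_{\ell,h}$ is independent of $(P_h,\dots,P_H)$, which determines $\zeta_{h:H}=(\zeta_h,\dots,\zeta_H)$.

Let $\sigma=(\sigma_h)$ be the policy determined by $\zeta$, and let $\mu$ play an independent posterior copy of $\sigma$. Write $w_h(s,a)$ for the occupancy measure of $\sigma$ in $\bar{\mathcal E}$. Then $\mu$ has occupancy measure $\bar w_h=\mathbb E_\ell w_h$, and $\mathbb E_\ell V^{\mathcal E}_\mu=\mathbb E_\ell V^{\bar{\mathcal E}}_\sigma$.

For $h<H$, define
$$
b_h(s,a)=\mathbb E_\ell\big[(P_h-\bar P_h)f_{h+1}(s,a)\,\big|\,\zeta_{h:H}\big],\qquad v_h=\sum_{s,a}\bar w_h(s,a)\,\mathbb E_\ell[b_h(s,a)^2].
$$

**Bounding the regret.** Let $a=\sigma_h(s)$. By (5),
$$
f_h(s)\le r_h(s,a)+P_hV^*_{h+1}(s,a)\le r_h(s,a)+P_hf_{h+1}(s,a)+\alpha.
$$
The maps $f_h,f_{h+1},\sigma_h$ are functions of $\zeta_{h:H}$. Taking the conditional expectation given $\zeta_{h:H}$ yields
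$$
f_h(s)\le r_h(s,a)+\bar P_hf_{h+1}(s,a)+b_h(s,a)+\alpha.
$$
We also have $f_H(s)\le r_H(s,\sigma_H(s))$ and $V_1^*\le f_1+\alpha$. Telescoping along $\sigma$ in $\bar{\mathcal E}$ gives
$$
\Delta_\ell(\mu)\le H\alpha+\sum_{h<H}\mathbb E_\ell\sum_{s,a}w_h(s,a)b_h(s,a).\tag{12}
$$

By linearity of the MDP, $b_h=\langle\phi,\beta_h\rangle$ for a vector $\beta_h$ determined by $\zeta$. Let $z_h=\sum_{s,a}w_h(s,a)\phi(s,a)$ and $\Sigma_h=\mathbb E_\ell[z_hz_h^\top]$. The $h$th term of (12) is $\mathbb E_\ell\langle z_h,\beta_h\rangle$. Almost surely $z_h$ lies in the range of $\Sigma_h$, so Cauchy–Schwarz gives
$$
\mathbb E_\ell\langle z_h,\beta_h\rangle\le\sqrt{\mathbb E_\ell[z_h^\top\Sigma_h^\dagger z_h]\;\mathbb E_\ell[\beta_h^\top\Sigma_h\beta_h]}\le\sqrt{d\,v_h}.
$$
The last step uses Jensen's inequality, in the form $\beta^\top\Sigma_h\beta\le\sum_{s,a}\bar w_h(s,a)\langle\phi(s,a),\beta\rangle^2$ for every fixed $\beta$. Therefore
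$$
\Delta_\ell(\mu)\le H\alpha+\Big(dH\sum_{h<H}v_h\Big)^{1/2}.\tag{13}
$$

**Bounding the information.** Apply the chain rule, and discard $\zeta_1,\dots,\zeta_{h-1}$ in the $h$th term. By the independence noted above,
$$
\begin{aligned}
\mathbb I_\ell^\mu(\zeta)&\ge\sum_{h<H}\mathbb I_\ell^\mu(\zeta_{h:H};s_{h+1}\mid\mathcal H_{\ell,h})\\
&=\sum_{h<H}\sum_{s,a}\bar w_h(s,a)\,\mathbb E_\ell D_{\mathrm{KL}}\Big(\mathbb E_\ell[P_h(\cdot|s,a)\mid\zeta_{h:H}]\,\Big\|\,\bar P_h(\cdot|s,a)\Big)\\
&\ge\frac2{H^2}\sum_{h<H}v_h.
\end{aligned}
$$
The last step is Pinsker's inequality for the function $f_{h+1}$, which takes values in $[0,H]$ and is fixed given $\zeta_{h:H}$. Substituting into (13) proves the lemma. ∎

### B.6 Proof of Theorem 4.8

**A generic bound.** Consider a backward partition with $K$ cells and accuracy $\alpha\le\varepsilon/H$. We claim that rule (2) satisfies
$$
\Delta_\ell(\pi^\ell)\le\varepsilon+\sqrt{\tfrac12dH^3\,\mathbb I_\ell^{\pi^\ell}(\zeta)}.
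$$
We may assume $\Delta_\ell(\pi^\ell)>\varepsilon$, so the minimum in (2) is positive. Then the policy $\mu$ of Lemma 4.7 also has regret above $\varepsilon$, since otherwise a mixture of $\mu$ and $\pi^\ell$ would have ratio zero. By Lemma 4.7, the ratio of $\mu$ is at most $dH^3/2$, and the claim follows.

By the chain rule, $\mathbb E\sum_\ell\mathbb I_\ell^{\pi^\ell}(\zeta)=\mathbb I(\zeta;\mathcal D_{L+1})\le\log K$. Cauchy–Schwarz now gives
$$
\mathfrak{BR}_L\le L\varepsilon+\sqrt{\tfrac12dH^3L\log K}.\tag{14}
$$

**Part (a).** Let $\alpha=\varepsilon/H$. Take $f_h=\alpha\lfloor V_h^*/\alpha\rfloor$, let $\sigma_h$ be layer $h$ of $\pi^*_{\mathcal E}$, and set $\zeta_h=(f_h,\sigma_h)$. This partition is backward with accuracy $\alpha$.

Two environments in one cell have the same optimal policy, and their optimal values differ by at most $\alpha$. So (1) holds. Finally, $\log K\le SH\log(A(1+H/\alpha))$. Apply (14) with $d=SA$.

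**Part (b).** Let $\alpha=\varepsilon/(3H)$. The function $P_hV^*_{h+1}$ belongs to
$$
\mathcal G=\{\langle\phi,\beta\rangle:\beta\in\mathbb R^d\}\cap[0,H]^{\mathcal S\times\mathcal A}.
$$
Under the supremum norm, $\mathcal G$ lies in a ball of radius $H$ in a space of dimension at most $d$. The usual volume argument gives an $\alpha/2$-net of size at most $(1+4H/\alpha)^d$. This splits $\mathcal G$ into at most that many measurable pieces of diameter at most $\alpha$.

Let $\zeta_h$ be the piece containing $P_hV^*_{h+1}$, and let $g_h$ be the pointwise infimum over that piece. Then $Q_h^*-\alpha\le r_h+g_h\le Q_h^*$. Take $f_h(s)=\max_a(r_h+g_h)(s,a)$, with maximizer $\sigma_h(s)$. These maps satisfy (5), so the partition is backward.

If $\mathcal E,\mathcal E'$ share a cell, their optimal action values differ by at most $\alpha$. Each action of $\pi^*_{\mathcal E}$ is therefore within $2\alpha$ of greedy in $\mathcal E'$. Summing over layers gives
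$$
V^{\mathcal E}_{\pi^*_{\mathcal E}}-V^{\mathcal E'}_{\pi^*_{\mathcal E}}\le\alpha+2H\alpha\le\varepsilon,
$$
which is (1). Apply (14) with $\log K\le dH\log(1+12H^2/\varepsilon)$. ∎

### B.7 Proof of Proposition 4.10

Use the search branch of Section 3.1 with two leaves, $A=2$ and $\delta=1/17$. It fits within the horizon because $H\ge6$. Use $n'=\max\{L,2\}$ decoy states.

In layer $2$, all decoy state-action pairs share one transition row, drawn uniformly from the simplex over the decoy states. In layer $3$, they lead to $s_+$ or $s_-$ with equal probability.

There are seven other states. Give each of their $14$ state-action pairs its own basis vector, and give all decoy pairs a fifteenth. The MDP is linear in these features.

For $\ell\le L$, Lemma C.2 shows that every decoy policy has information at least
$$
\frac{n'}{6(n'+L)}\ge\frac1{12}>\frac{24\delta^2}N.
$$
The proof of Lemma 3.1 uses neither the number of decoy states nor the assumption $SH\ge C$. By induction the search branch is never entered, and $\mathfrak{BR}_L\ge Lm/51$. ∎

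## C Supporting lemmas

**Lemma C.1.** Every finite mixture of policies is equivalent to a policy, and $\Delta_\ell(\pi)$ and $\mathbb I_\ell^\pi(\chi_\ell)$ are linear under mixtures. The minima defining the three IDS rules are attained.

*Proof.* The probability of a trajectory $\tau$ factors as $\pi(\tau)P^{\mathcal E}(\tau)$, where the two factors are the products of its action probabilities and of its transition probabilities. Drawing a policy at random at the start of the episode averages the weights $\pi(\tau)$. The conditional law of each action given the history then does not depend on $\mathcal E$, so it defines an equivalent policy.

Regret is linear in the weights. With $p_\chi(\tau)=\mathbb E_\ell[P^{\mathcal E}(\tau)\mid\chi_\ell]$, so is
$$
\mathbb I_\ell^\pi(\chi_\ell)=\sum_\tau\pi(\tau)\,\mathbb E_\ell\Big[p_\chi(\tau)\log\frac{p_\chi(\tau)}{\mathbb E_\ell p_\chi(\tau)}\Big].
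$$
The set of policies is compact, and under our conventions each objective is lower semicontinuous. ∎

Estimates like the next one appear in Lu and Van Roy [2019] and Lu et al. [2021].

**Lemma C.2.** Let $P\sim\mathrm{Dirichlet}(\gamma_1,\dots,\gamma_n)$ with $n\ge2$ and all $\gamma_i\ge1$. Let $\gamma_0=\sum_i\gamma_i$, and let $X$ be one draw from $P$. Then $\mathbb I(P;X)\ge n/(6\gamma_0)$.

*Proof.* Let $\Psi$ be the digamma function and $F(z)=z(\Psi(z+1)-\log z)$. The classical bounds
$$
\frac1{2z}-\frac1{12z^2}\le\Psi(z+1)-\log z\le\frac1{2z}
$$
give $5/12\le F(z)\le1/2$ for $z\ge1$. Since $\mathbb E[P_i\log P_i]=\frac{\gamma_i}{\gamma_0}(\Psi(\gamma_i+1)-\Psi(\gamma_0+1))$,
$$
\mathbb I(P;X)=\frac1{\gamma_0}\Big(\sum_{i=1}^nF(\gamma_i)-F(\gamma_0)\Big)\ge\frac{5n/12-1/2}{\gamma_0}\ge\frac n{6\gamma_0}.\qquad∎
$$
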